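# Online Bandit Nonlinear Control of Switched Systems with an Unknown Number of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online bandit nonlinear control when the plant switches without notice. The benchmark is the best schedule of $S$ controllers from a pool of $N$, each stabilizing on its own time interval. We determine the price of not knowing $S$ up to logarithmic factors. Over $T$ steps, an algorithm whose worst-case regret against a fixed controller is $R$ must have worst-case regret of order
$$R+(SN)^{1/3}T^{2/3}+T\min\{(SN/R)^{1/2},(N/R)^{1/4}\}$$
against such schedules. Our algorithm, **M**ixed **B**atch **L**engths (MBL), attains this bound for all $S$ at once and preserves the asymptotic gain of a stabilizing controller. At the optimal value of $R$, the regret grows like $S^{1/2}$, then stays at $N^{1/6}T^{5/6}$, and finally grows like $S^{1/3}$. Adaptation is free in stateless bandits with an oblivious adversary. In control it is not, even when the plant is Lipschitz and fully observed and no controller destabilizes it.

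## 1 Introduction

A supervisor that chooses among $N$ black-box controllers faces a multi-armed bandit problem with memory. It sees only the cost of the controller it applies, and that controller inherits the state left by the previous ones. Li et al. (2023) combined batching with falsification to obtain regret $\tilde O(N^{1/3}T^{2/3})+\exp(O(|\mathcal U|))$ against the best stabilizing controller, where $\mathcal U$ is the set of destabilizing controllers.

Kim & Lavaei (2024) introduced growing batches, a state-dependent learning rate and weight resets. Their bound carries a factor $(|\mathcal U|+1)^\alpha$, which comes from the number of resets. The exponent is $\alpha=1/3$ when $|\mathcal U|$ is known and $\alpha=1/2$ otherwise. They also apply their algorithm to switched systems, allowing the benchmark controller to change whenever the algorithm resets its weights.

**Motivation and contribution.** A plant need not switch when the supervisor resets, and a switch need not be visible in the state. Suppose that both the times and the number of the benchmark's changes are unknown. *Is the gap between the exponents $1/3$ and $1/2$ then real?*

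We show that it is. Against schedules with $S$ pieces, the best exponent $\alpha$ in a bound $\tilde O(S^\alpha N^{1/3}T^{2/3})$ is $1/3$ for known $S$ and $1/2$ for unknown $S$. We also find the whole trade-off between fixed and switching benchmarks, which has three regimes (Table 1).

*Table 1: Summary of regret bounds. Logarithms and terms exponential in $|\mathcal U|$ are hidden. One algorithm attains the last three rows, which are optimal among algorithms with optimal regret for $S=1$.*

| Algorithm | Benchmark | Regret |
|---|---|---|
| Li et al. (2023) | One controller | $N^{1/3}T^{2/3}$ |
| Kim & Lavaei (2024), $\lvert\mathcal U\rvert$ known | Changes at the algorithm's resets | $(\lvert\mathcal U\rvert+1)^{1/3}N^{1/3}T^{2/3}$ |
| MBL, $S$ known | $S$ pieces | $S^{1/3}N^{1/3}T^{2/3}$ |
| MBL, $S$ unknown | $S\le (T/N)^{1/3}$ | $S^{1/2}N^{1/3}T^{2/3}$ |
| | $(T/N)^{1/3}\le S\le (T/N)^{1/2}$ | $N^{1/6}T^{5/6}$ |
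| | $(T/N)^{1/2}\le S\le T/N$ | $S^{1/3}N^{1/3}T^{2/3}$ |

**Algorithm design.** There are two ideas.

1. We learn the batch length together with the controller. Batches of all dyadic lengths are interleaved on one trajectory, each with a learning rate inversely proportional to its length. This gives the exponent $1/2$.
2. We occasionally hand a long window to a fresh, faster learner. If these windows prove better, their gains pay for abandoning the slow learner. This gives the other two regimes.

**Related works.** *Supervisory control* of time-varying plants has long been studied for stability (Vu & Liberzon, 2011). For regret against a fixed controller, Nakamura et al. (2026) obtain $O(\sqrt{T\log N})$ under full information. Our falsification test follows Li et al. (2023) and Kim & Lavaei (2024).

*Bandits with memory* are handled by batching (Arora et al., 2012). Dekel et al. (2014) proved the matching $T^{2/3}$ lower bound with a multiscale random walk, which we reuse. Gan (2026) determined the logarithmic factor for switching costs. With bounded costs, batching Exp3.S (Auer et al., 2002) gives the exponent $1/3$ for known $S$, but only the exponent $1$ when tuned for $S=1$.

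*Adaptation to the number of switches* is free, up to logarithms, for experts with switching costs (Daniely & Mansour, 2019) and for stateless bandits with an oblivious adversary (Zhang, 2026). It is not free against an adaptive adversary (Marinov & Zimmert, 2021; Qian & Wei, 2026). From Marinov and Zimmert we borrow a safe arm and an advantage that disappears when explored. Our disturbances and costs must be fixed in advance, and the benchmark controller must forget the past. Its advantage therefore cannot be withdrawn. Instead, the plant makes every other controller better.

*Multiscale learning rates* with correction terms come from Bubeck et al. (2019) and Chen et al. (2021). Our outer layer combines the bandit-over-bandit method (Cheung et al., 2019), an unbalanced prior (Even-Dar et al., 2008; Lattimore, 2015), and the use of negative regret (Agarwal et al., 2017; Zhang, 2026).

**Outline.** Section 2 states the problem and Section 3 describes MBL. Section 4 gives the stability result, the regret bound and the lower bound. Section 5 concludes. Complete proofs are in the appendices.

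**Notation.** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and time intervals consist of integers. We assume $2\le N\le T$ and $T\ge3$. Constants $C$ may change between occurrences and depend only on the parameters $L,\beta,g$ below. Constants $c>0$ are absolute.

## 2 Problem Formulation

Consider $x_{t+1}=f(x_t,u_t,w_t)$ for $t=0,\dots,T-1$. The dynamic $f$, the disturbances with $\|w_t\|\le w_{\max}$, and the costs $c_t$ are unknown and fixed in advance. A switched plant is covered by letting a coordinate of $w_t$ select the mode. At time $t$ the algorithm chooses $i_t\in[N]$, applies $u_t=\pi_{i_t}(x_t)$, and observes $c_t(x_t,u_t)$ and $x_{t+1}$.

**Assumption 2.1 (Dynamic and controllers).** For some $L\ge1$, we have $\|x_0\|\le L$ and $\|f(x,u,w)\|\le L(1+\|x\|+\|u\|)$. Each $\pi_i$ is $L$-Lipschitz with $\|\pi_i(0)\|\le L$.

This includes the Lipschitz plants of earlier work, as well as plants containing relays.

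**Assumption 2.2 (Cost functions).** We have $|c_t(0,0)|\le L$ and
$$|c_t(x,u)-c_t(x',u')|\le L(1+\|x\|+\|x'\|+\|u\|+\|u'\|)(\|x-x'\|+\|u-u'\|).$$

Fix a non-increasing function $\beta$ with $\beta(0)=1$ and $\beta(t)\to0$, and a gain $\gamma$. Put $g=\gamma w_{\max}>0$ and $\kappa=\min\{t:\beta(t)\le1/2\}$. The algorithm knows $T,L,\beta,g$. Let $\phi^i_{s,t}(x)$ be the state at time $t$ when $\pi_i$ is applied from $x_s=x$ under the actual disturbances.

**Definition 2.3 (Stabilizing on an interval).** Controller $i$ is *input-to-state stable (ISS) on* $[a,b)$ if, for all $a\le s\le t\le b$ and all $x$,
$$\|\phi^i_{s,t}(x)\|\le\beta(t-s)\|x\|+g.$$
It is *stabilizing on* $[a,b)$ if also $\|\phi^i_{s,t}(x)-\phi^i_{s,t}(x')\|\le\beta(t-s)\|x-x'\|$ for all such $s,t$ and all $x,x'$.

**Assumption 2.4 (Controller pool).** Some controller, of unknown identity, is ISS on $[0,T)$. We write $\mathcal U$ for the set of controllers that are not.

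**Remark 2.5.** A controller that is stabilizing in the sense of Kim & Lavaei (2024) is stabilizing on every interval. The incremental inequality can be restarted every $\kappa$ steps, so it implies geometric decay. We therefore need no summability condition on $\beta$.

**Definition 2.6 (Regret).** An *$S$-schedule* $\sigma$ partitions $[0,T)$ into at most $S$ intervals of length at least $\kappa$, and assigns to each interval a controller that is stabilizing on it. Let $(x^\sigma_t,u^\sigma_t)$ be its trajectory from $x_0$. Define
$$\mathrm{Regret}_T(S)=\sup_{S\text{-schedules }\sigma}\ \mathbb E\sum_{t=0}^{T-1}\big[c_t(x_t,u_t)-c_t(x_t^\sigma,u_t^\sigma)\big].$$

## 3 Algorithm Description

MBL has three layers. The lowest keeps the state bounded. It receives a sequence of *stints*, which are time intervals carrying one proposed controller each. It applies controllers in *runs* of consecutive steps. A run *fails* at time $t$ if $\|x_t\|>\beta(t-s)\|x_s\|+g$ for some earlier time $s$ of the run.

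Set $r=\max\{L,4g\}$, $\Lambda=L(1+L)$ and $X=\Lambda(1+r+g)+g$. Let $C_0$ bound $|c_t(x,\pi_i(x))|$ on $\|x\|\le X$.

> **Algorithm 1 (Guard).** Keep a list, initially $[N]$, whose first element is the *backup*. In each stint:
>
> 1. Apply the backup as long as $\|x_t\|>r$.
> 2. At the first time with $\|x_t\|\le r$, start a run of the proposed controller, called a *trial*.
> 3. If the trial fails, apply the backup for the rest of the stint.
>
> A backup run continues across stint boundaries until a trial starts. If it fails, delete that controller from the list and use the next one.
>
> Call $t$ *exceptional* if a backup run failed at some $s\le t$ and $\|x_{s'}\|>r$ for all $s'\in[s,t]$. Report $y_t=0$ at exceptional times and $y_t=(c_t(x_t,u_t)+C_0)/(2C_0)$ otherwise.

A deleted controller may still be proposed, since it may become the right one after a switch.

Let $A$ be the constant of Lemma 4.2 and put $A'=4A+4$. Let $h_0$ be the least power of two that is at least $\max\{A',\log T\}$. For a power of two $\tau\ge h_0$, put $H_\tau=\{h_0,2h_0,4h_0,\dots,\tau\}$.

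An *expert* is a pair $e=(i,h)\in\mathcal E=[N]\times H_\tau$. Its batch length is $h_e=h$ and its learning rate is $\eta_e=1/(Nh)$. Let $\Omega$ be the set of distributions on $\mathcal E$ with all entries at least $\theta=1/(|\mathcal E|T)$, and let
$$D(p',p)=\sum_e\eta_e^{-1}\Big(p'(e)\log\frac{p'(e)}{p(e)}-p'(e)+p(e)\Big).$$

> **Algorithm 2 (Mix$(\tau)$).** Start with $p_1$ uniform. For each *frame* $b$ of $\tau$ steps, receive a weight $\lambda_b\in[0,1]$ and do the following.
>
> 1. Set $q_h=\sum_ip_b(i,h)$ and $a_h=q_h/\sum_{h'\ge h}q_{h'}$.
> 2. For each $h\in H_\tau$, split the frame into batches of length $h$. Independently, activate each batch with probability $a_h$ and give it label $i$ with probability $p_b(i,h)/q_h$.
> 3. Let $e_t$ be the label and length of the shortest active batch containing $t$. The maximal intervals of the frame on which $e_t$ is constant are the stints, and their labels are the proposals.
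> 4. Set
> $$G_b(e)=\frac{\lambda_b}{\tau p_b(e)}\sum_{t\in\text{frame }b}y_t\mathbf 1\{e_t=e\}+\frac{A'}{h_e},$$
> $$p_{b+1}=\arg\min_{p\in\Omega}\{\langle p,G_b\rangle+D(p,p_b)\}.$$
>
> When $\lambda_b=0$, the proposals need not be executed.

The term $A'/h_e$ charges short batches for interrupting long ones.

The top layer takes a target $R\in[N^{1/3}T^{2/3},N^{1/5}T^{4/5}]$ for the regret against a fixed controller. Put $\bar R=T(N/R)^{1/4}$, so that $\bar R\ge R$. Let $\tau$ and $W$ be the least powers of two that are at least $\max\{h_0,T/R\}$ and $\max\{h_0,R\bar R/T\}$, respectively. Then $\tau$ divides $W$. Split time into *windows* of length $W$, padding the last one with zero losses.

> **Algorithm 3 (MBL$(R)$).** In each window, choose one *option*. The *slow* option executes a single copy of Mix$(\tau)$, which persists across windows. The *fast* option $\tau'\in H_\tau$ executes a fresh copy of Mix$(\tau')$ with unit weights.
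>
> Options are chosen by Exp3. In window $k$, draw $o_k\sim\nu_k$ and observe the window's loss $Y_k=\sum_ty_t$. Set $\hat Y_k(o)=Y_k\mathbf 1\{o_k=o\}/\nu_k(o)$ and $\nu_{k+1}(o)\propto\nu_k(o)e^{-\eta\hat Y_k(o)}$.
>
> *Phase 1.* Use $\eta=1/(C_1\bar R\log T)$, with $C_1\ge1$ fixed in Appendix B. Initially, spread mass $\eta R/4$ equally over the fast options and give the rest to the slow option. The slow copy receives weight $\mathbf 1\{o_k=\mathrm{slow}\}/(2\nu_k(\mathrm{slow}))$. End this phase before the first window with $\nu_k(\mathrm{slow})<1/2$.
>
> *Phase 2.* Restart Exp3 on the fast options alone, with a uniform prior and $\eta=1/\bar R$.

## 4 Main Results

### 4.1 Stability

**Theorem 4.1 (Asymptotic stability).** *On every sample path, MBL satisfies $\max_{t<T}\|x_t\|\le Ce^{C|\mathcal U|}$ and*
$$\frac1T\sum_{t<T}\|x_t\|\le\gamma w_{\max}+o(1)$$
*as $T\to\infty$ with $|\mathcal U|$ bounded.*

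This is the asymptotic stability notion of Kim & Lavaei (2024). Both it and the regret bound rest on the next lemma. For a schedule $\sigma$, write $\ell_t=(c_t(x^\sigma_t,u^\sigma_t)+C_0)/(2C_0)$.

**Lemma 4.2 (Guard).** *The following hold for every sequence of stints.*

*(a) At non-exceptional times, $\|x_t\|\le X$. The sum of $1+\|x_t\|^2$ over exceptional times is at most $Ce^{C|\mathcal U|}$.*

*(b) We have $y_t,\ell_t\in[0,1]$. If a stint lies within one interval of $\sigma$ and proposes that interval's controller, then $\sum_{t\in\mathrm{stint}}(y_t-\ell_t)_+\le A$, where $A$ depends only on $L,\beta,g$.*

The proofs are in Appendix A.

### 4.2 Regret

Define
$$F(S,R)=(SN)^{1/3}T^{2/3}+T\min\Big\{\Big(\frac{SN}R\Big)^{1/2},\Big(\frac NR\Big)^{1/4}\Big\}.$$

**Theorem 4.3 (Regret bound with unknown $S$).** *Under Assumptions 2.1, 2.2 and 2.4, MBL$(R)$ satisfies, simultaneously for all $S\ge1$,*
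$$\mathrm{Regret}_T(S)\le C\big(R+F(S,R)\big)\log^2T+Ce^{C|\mathcal U|}.$$

The key step is that Mix$(\tau)$ competes with every batch length.

**Lemma 4.4 (Mixed batches).** *Start Mix$(\tau)$ after an arbitrary history, and run it for $n\le3T$ steps that meet at most $S$ intervals of a schedule. For every $h\in H_\tau$,*
$$\mathbb E\sum_b\lambda_b\sum_{t\in\text{frame }b}(y_t-\ell_t)\le C\Big(\frac nh+SN\tau h+N\tau^2\Big)\log T.$$

*Proof sketch of Theorem 4.3.* Optimizing $h$ bounds the slow copy's regret by $\tilde O(R+T\sqrt{SN/R})$. The best fast option has regret $\tilde O((SN)^{1/3}T^{2/3}+\bar R)$. Phase 1 loses $\tilde O(R)$ to the slow option and $\tilde O(\bar R)$ to each fast one. If Phase 2 begins, the fall in the slow option's probability contributes a negative term of order $\bar R\log T$, which pays for the overhead of Phase 2. Details are in Appendix B. ∎

### 4.3 Lower bound

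Call an instance *benign* if it satisfies our assumptions with $L$ a fixed, sufficiently large absolute constant, $\beta(t)=2^{-t}$, $g=2$ and $\mathcal U=\emptyset$.

**Theorem 4.5 (Price of not knowing $S$).** *Let $64\le N\le R\le T$ and $1\le S\le T/N$. If an algorithm has $\mathrm{Regret}_T(1)\le R$ on every benign instance, then on some benign instance*
$$\mathrm{Regret}_T(S)\ge c\,F(S,R)/\log^{5/2}T.$$
*If $\min\{S,\sqrt{R/N}\}\le N$, the statement also holds with all instances restricted to $L$-Lipschitz plants.*

Since $\mathrm{Regret}_T(S)\ge\mathrm{Regret}_T(1)$, Theorems 4.3 and 4.5 determine the attainable regret profiles up to logarithms.

*Proof sketch.* In each of $S$ segments, one random controller has an advantage $\Delta\approx\sqrt{SN/R}$. Probing it repeatedly trips a hidden latch. In one instance the advantage then disappears, so probing earns nothing and the algorithm can afford only $O(R)$ switches. In another, the controller stays good and all the others improve by $\Delta$. The two instances differ by at most one common shift per segment, which is undetectable as long as $S\Delta^2\ll1$. That condition reads $S\lesssim\sqrt{R/N}$ and explains the plateau. Details are in Appendix C. ∎

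**Corollary 4.6 (Both exponents are optimal).** *On benign instances, with or without the Lipschitz restriction, the least $\alpha$ for which $\mathrm{Regret}_T(S)=\tilde O(S^\alpha N^{1/3}T^{2/3})$ is attainable is $1/3$ when $S$ is known and $1/2$ when it is not.*

*Proof.* For known $S$, use $R=\min\{(SN)^{1/3}T^{2/3},N^{1/5}T^{4/5}\}$. The matching lower bound is in Appendix C.1. For unknown $S$, use $R=N^{1/3}T^{2/3}$. For the converse, apply Theorem 4.5 with $S=N=\lfloor T^{1/4}\rfloor$ and $R=N^{1/3}T^{2/3}\operatorname{polylog}T$. ∎

**Remark 4.7.** The exponents belong to the number of unannounced changes. For $S=1$, Theorem 4.3 has no factor $(|\mathcal U|+1)^\alpha$ and does not use knowledge of $|\mathcal U|$, in agreement with Li et al. (2023).

## 5 Conclusion

We determined the trade-off between regret against one controller and regret against a switching schedule. The obstruction to adaptation is that controllers outside the benchmark can remember how the supervisor has explored.

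The characterization holds for all $N\ge64$ under Assumption 2.1. For Lipschitz plants with $N<\min\{S,\sqrt{R/N}\}$, we obtain only the lower bound for $N$ pieces and the term $(SN)^{1/3}T^{2/3}$, and the exact trade-off remains open. The hard switched instances have no controller that is incrementally stable throughout, so we also leave open whether assuming one lowers the price.

## A Stability Proof

**Proof of Lemma 4.2.** Every step satisfies $\|x_{t+1}\|\le\Lambda(1+\|x_t\|)$. Along a run that has not failed, applying the test every $\kappa$ steps gives
$$\|x_t\|\le2^{-\lfloor(t-s)/\kappa\rfloor}\|x_s\|+3g.\tag{1}$$
Controllers outside $\mathcal U$ never fail. Hence the list is never empty, and there are at most $|\mathcal U|$ backup failures.

(a) Consider an *excursion*, that is, a maximal interval on which $\|x_t\|>r$. No trial starts during it. The run that enters the excursion contains a state of norm at most $r$. It therefore stays below $r+g$ until it fails, and ends at norm at most $\Lambda(1+r+g)$. If it is a trial, the next run is a backup run, which stays below $X$ until it fails. From the first backup failure onward, all times in the excursion are exceptional. This proves the first claim.

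A backup run that starts at norm $z$ ends at norm at most $\Lambda(1+z+g)$. Thus all norms are at most $Ce^{C|\mathcal U|}$. Each exceptional time belongs to one of the at most $|\mathcal U|$ runs started by a backup failure, and precedes that run's first visit to the ball of radius $r$. By (1), each such run contains at most $C(|\mathcal U|+1)$ exceptional times. The second claim follows.

(b) The bound on $y_t$ follows from (a). Since $r/2+g\le r$, induction shows that $\|x^\sigma_t\|\le r$ at the start of every interval of $\sigma$. Hence $\|x_t^\sigma\|\le r+g\le X$ always, and $\ell_t\in[0,1]$.

Step 1 of the stint lies within one excursion. Its exceptional times have $y_t=0$. Its other times belong to one unfailed run with norms at most $X$, so by (1) there are at most $\kappa\lceil\log_2(X/g)\rceil$ of them.

The trial never fails. Its distance from $x_t^\sigma$ starts at no more than $2r+g$, never increases, and halves every $\kappa$ steps. Both trajectories stay in the ball of radius $r+g$, on which $x\mapsto c_t(x,\pi_i(x))$ is $C$-Lipschitz. Summing the geometric series proves (b). ∎

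**Proof of Theorem 4.1.** The uniform bound was shown above. There are at most $K=\lceil T/h_0\rceil$ stints, and hence at most $2K+|\mathcal U|+1$ runs. Put $d=\lceil\sqrt{\log T}\rceil$. If steps $t-d$ and $t$ belong to the same run and $t-d$ is not exceptional, then $\|x_t\|\le g+X\beta(d)$. Bounding the remaining steps by Lemma 4.2(a) gives
$$\sum_{t<T}\|x_t\|\le(g+X\beta(d))T+Xd(2K+|\mathcal U|+1)+Ce^{C|\mathcal U|}.$$
The claim follows because $\beta(d)\to0$ and $d/h_0\to0$. ∎

## B Regret Proof

**Lemma B.1 (Interleaving).** *Fix a frame with distribution $p$, and put $s=\sum_ep(e)/h_e$. For $e=(i,h)$, let $n_e$ be the number of steps with $e_t=e$, and let $k_e$ be the number of stints of $e$. Then*
$$\mathbb P(e_t=e)=p(e),\qquad\mathbb En_e^2\le\tau hp(e)+\tau^2p(e)^2,\qquad\mathbb Ek_e\le\tau p(e)\Big(\frac1h+4s\Big).$$

*Proof.* Let $Q_h=\sum_{h'\ge h}q_{h'}$. Since $1-a_h=Q_{2h}/Q_h$, the probability that no batch shorter than $h$ is active at $t$ equals $Q_h$. Hence $\mathbb P(e_t=e)=Q_ha_hp(e)/q_h=p(e)$.

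The event $\{e_t=e\}$ depends only on batches contained in the length-$h$ batch of $t$. These events are therefore independent across different length-$h$ batches, which gives the second bound.

A stint of $e$ can start at $t$ in only two ways. Either a length-$h$ batch starts at $t$, or a shorter active batch ends at $t-1$. In the second case, the activation of that batch is independent of $\{e_t=e\}$. Thus
$$\mathbb Ek_e\le\tau p(e)\Big(\frac1h+\sum_{h'}\frac{a_{h'}}{h'}\Big).$$
Let $h^*$ be the largest length with $Q_{h^*}\ge1/2$. For $h'\le h^*$ we have $a_{h'}\le2q_{h'}$, so these terms sum to at most $2s$. The remaining terms sum to at most $1/h^*$. Finally, $\sum_{h'\le h^*}q_{h'}>1/2$ implies $1/h^*\le2s$. ∎

The next lemma is the standard multiscale mirror descent calculation (cf. Chen et al., 2021).

**Lemma B.2.** *Let $e^1,e^2,\dots$ be experts with a common batch length $h$, changing at most $S-1$ times. Then*
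$$\sum_b\langle p_b,G_b\rangle\le\sum_b\Big[G_b(e^b)+\theta\sum_eG_b(e)+\sum_e\eta_ep_b(e)G_b(e)^2\Big]+C(SNh+N\tau)\log T.$$

*Proof.* Put $p_b^*=(1-|\mathcal E|\theta)\mathbf 1_{e^b}+\theta\mathbf 1\in\Omega$. Optimality of $p_{b+1}$ gives
$$\langle p_{b+1}-p_b^*,G_b\rangle\le D(p_b^*,p_b)-D(p_b^*,p_{b+1})-D(p_{b+1},p_b).$$
Maximizing over the positive orthant and using $G_b\ge0$, we also have
$$\langle p_b-p_{b+1},G_b\rangle-D(p_{b+1},p_b)\le\sum_e\frac{p_b(e)}{\eta_e}\big(\exp(-\eta_eG_b(e))-1+\eta_eG_b(e)\big)\le\sum_e\eta_ep_b(e)G_b(e)^2.$$
It remains to sum
$$D(p_b^*,p_b)-D(p_b^*,p_{b+1})=\sum_e\frac{p_b^*(e)}{\eta_e}\log\frac{p_{b+1}(e)}{p_b(e)}+\sum_e\frac{p_b(e)-p_{b+1}(e)}{\eta_e}.$$
The last sum telescopes over all frames to at most $N\tau$. The part $\theta\mathbf 1$ of $p_b^*$ telescopes to at most $N\tau\log(1/\theta)$. The remaining part contributes at most $Nh\log(1/\theta)$ on each stretch where $e^b$ is constant. ∎

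**Proof of Lemma 4.4.** Let $e^b$ pair $h$ with the schedule's controller at the start of frame $b$. Write $\mathbb E_b$ for expectation given the past and $\lambda_b$, and put $s_b=\sum_ep_b(e)/h_e$. On every path,
$$\langle p_b,G_b\rangle=\frac{\lambda_b}\tau\sum_ty_t+A's_b.$$
Since $y_t\le1$ and $A'\le h_0$, Lemma B.1 gives $\mathbb E_bG_b(e)\le2$ and $\mathbb E_bG_b(e)^2\le4+2h_e/(\tau p_b(e))$. Hence
$$\sum_e\eta_ep_b(e)\mathbb E_bG_b(e)^2\le4s_b+2|H_\tau|/\tau.$$

Suppose the frame lies within one interval of the schedule. The numbers $\ell_t$ are deterministic, so Lemmas 4.2(b) and B.1 yield
$$\mathbb E_bG_b(e^b)\le\frac{\lambda_b}\tau\sum_t\ell_t+\frac{A+A'}h+4As_b.$$
There are at most $S$ other frames, and for them we use $\mathbb E_bG_b(e^b)\le2$.

Insert these bounds into Lemma B.2. The terms in $s_b$ cancel because $A'=4A+4$. Multiplying by $\tau$ and using $n/\tau\le n/h$ completes the proof. ∎

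**Proof of Theorem 4.3.** Fix an $S$-schedule $\sigma$. By Lemma 4.2(a), it suffices to bound $\mathbb E\sum_t(y_t-\ell_t)$. If $T/R<h_0$, this is at most $T\le CR\log T$. Otherwise,
$$T/R\le\tau\le2T/R,\qquad R\bar R/T\le W\le2R\bar R/T,$$
and the number $J$ of windows satisfies $JW\le3T$. Write $R_S=(SN)^{1/3}T^{2/3}$, and let $Y_k^\sigma$ be the sum of $\ell_t$ over window $k$.

*Fast options.* Suppose window $k$ meets $S_k$ intervals of $\sigma$, so that $\sum_kS_k\le S+J$. Lemma 4.4 with $h=\tau'$ gives
$$\mathbb E[\hat Y_k(\tau')-Y_k^\sigma\mid\text{past}]\le\min\{W,\ C(W/\tau'+S_kN\tau'^2)\log T\}.$$
Let $\tau^\circ=(T/((S+J)N))^{1/3}$. Then $\tau^\circ\le(W/N)^{1/3}\le2\tau$ and $T/\tau^\circ\le R_S+2\bar R$. If $\tau^\circ\ge h_0$, choose $\tau'\in H_\tau$ within a factor two of $\tau^\circ$. Otherwise, use $JW\le3h_0T/\tau^\circ$. In either case, for some fast option these nonnegative deterministic bounds sum to at most
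$$C(R_S+\bar R)\log T.\tag{2}$$

*Slow option.* Let $k^*$ be the first window of Phase 2, or $J+1$ if there is none. By the choice of weights,
$$\mathbb E\sum_{k<k^*}(\hat Y_k(\mathrm{slow})-Y_k^\sigma)=2\,\mathbb E\sum_b\lambda_b\sum_t(y_t-\ell_t)\le C\big(R+T\sqrt{SN/R}\big)\log T,\tag{3}$$
where $\lambda_b=0$ in Phase 2. For the inequality, put $h^\circ=\sqrt{T/(SN\tau)}$. If $h^\circ\ge h_0$, apply Lemma 4.4 with $h$ within a factor two of $\min\{h^\circ,\tau\}$, and note that $N\tau^2\le4R$. If $h^\circ<h_0$, the trivial bound $2T\le2h_0T/h^\circ$ suffices.

*Exp3.* Using $e^{-z}\le1-z+z^2$ for $z\ge0$ in the normalizing constant, we get for every option $o$
$$Y_k-\hat Y_k(o)\le\frac1\eta\log\frac{\nu_{k+1}(o)}{\nu_k(o)}+\eta\sum_{o'}\nu_k(o')\hat Y_k(o')^2.\tag{4}$$
In either phase $\eta\le1/\bar R$. The last term therefore has total expectation at most $\eta(|H_\tau|+1)W^2J\le CR\log T$.

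By (2) and (4), the expected regret of Phase 2, conditional on reaching it, is at most $C_2(R_S+\bar R)\log T$. The constant $C_2$ does not depend on $C_1$. Set $C_1=\max\{1,2C_2\}$.

In Phase 1, first take $o$ to be the fast option from (2). The logarithms in (4) telescope to at most $C\log T$. Adding Phase 2 bounds the total regret by $C(R_S+\bar R)\log^2T$.

Next take $o=\mathrm{slow}$. The telescoped term satisfies
$$\frac1\eta\log\frac{\nu_{k^*}(\mathrm{slow})}{1-\eta R/4}\le\frac R2-\mathbf 1\{k^*\le J\}\,C_1(\log2)\bar R\log T.$$
Its negative part cancels the term $C_2\bar R\log T$ of Phase 2. With (3), the total regret is at most $C(R+R_S+T\sqrt{SN/R})\log T$. Taking the smaller of the two bounds proves the theorem. ∎

## C Lower Bound Proof

Split the horizon into $S$ *segments* of length $\lfloor T/S\rfloor$ or $\lceil T/S\rceil$. A step is a *switch* if $i_t\ne i_{t-1}$ and it is not the first step of its segment.

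Let $\pi_i\equiv\mathbf e_i\in\mathbb R^N$, and let a component $v$ of the state store the previous input. In all formulas for $f$ and $c_t$, vector arguments are first projected onto the unit ball, and real arguments onto $[0,1]$. Write $[\,\cdot\,]$ for clipping a real number to $[0,1]$. Put $\delta=[1-\langle u,v\rangle]$. Let $\delta_t=0$ at the first step of a segment and $\delta_t=\delta$ otherwise, so that $\delta_t$ indicates a switch.

### C.1 The term $(SN)^{1/3}T^{2/3}$

Dekel et al. (2014) prove the following. For $n\ge\max\{N,6\}$, there is a distribution on $n$-step loss sequences with values in $[0,1]^N$ under which every bandit algorithm has expected regret, including unit switching costs, at least $cN^{1/3}n^{2/3}/\log n$.

Use an independent sample in each segment. Take $f=u$ and $c_t=\varphi_t(u)+\delta_t$, where $\varphi_t$ is $1$-Lipschitz and equals the $i$th loss at $\mathbf e_i$. Every controller is stabilizing. Allowing for the free first step of each segment, the regret is at least $c(SN)^{1/3}T^{2/3}/\log T-S$.

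If instead one random controller in each segment has loss $0$ and the others have loss $1$, the regret is at least $S/2$. The larger of the two bounds is at least $c(SN)^{1/3}T^{2/3}/\log T$. This holds for every algorithm.

### C.2 Three random instances

For the second term of $F$, replace $S$ by $\min\{S,\lfloor\sqrt{R/N}\rfloor\}$. We may thus assume $S^2N\le R$, and also $S\le N$ in the Lipschitz case. We must prove a lower bound of $cT\sqrt{SN/R}/\log^{5/2}T$. Set
$$M=N-1,\qquad d=\lfloor\log_2T\rfloor+1,\qquad q=\frac{SN}{20000R},$$
$$K=\Big\lceil\frac{3d}q\Big\rceil,\qquad\varepsilon^2=\frac1{8d^2},\qquad\Delta^2=\frac{10^{-5}}{Kd^4}.$$

In each segment, number the steps from $1$ and independently draw:

- a *planted* controller $j$, uniform in $\{1,\dots,M\}$;
- *coins* $\chi_t\sim\mathrm{Bernoulli}(q)$, except that $\chi_1=0$;
- the walk $B_0=0$, $B_t=B_{\rho(t)}+\mathcal N(0,\varepsilon^2)$, where $\rho(t)$ is $t$ minus the largest power of two dividing $t$.

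Each $B_t$ is a sum of at most $d$ increments. Each step lies in at most $d$ of the intervals $(\rho(t),t]$, because those of equal length are disjoint. An *alarm* is a switch into the planted controller at a step with $\chi_t=1$.

The state is $(v,z)\in\mathbb R^N\times\mathbb C$, with $x_0=(0,e^{\mathrm i})$. Over the whole horizon, let $\omega_0=1$ and let $\omega_1,\omega_2,\dots$ be independent and uniform on the unit circle. The disturbance is
$$w_t=(a,\chi,\zeta,\omega,\omega')=(\mathbf e_j,\ \chi_t,\ \mathbf 1\{t\text{ ends a segment}\},\ \omega_t,\ \omega_{t+1}),$$
which has norm at most $3$. Extend the map $e^{\mathrm i\xi}\mapsto\xi$, for $0\le\xi\le1$, to a $3/2$-Lipschitz function $\mathrm{Dec}:\mathbb C\to[0,1]$. Put
$$\xi=\mathrm{Dec}(z\bar\omega),\qquad k=[\langle a,u\rangle],\qquad k'=[\langle\mathbf e_N,u\rangle].$$
With $\tilde B_t$ denoting $B_t$ clipped to $[-1,1]$, define
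$$f=(u,\ \omega'e^{\mathrm i\xi^+}),\qquad c_t=4\delta_t+(1-\delta_t)\big(2+\tilde B_t-\Delta(m+k'/2)\big),$$
where $\xi^+$ and $m$ are as follows.

| Instance | $\xi^+$ | $m$ |
|---|---|---|
| Switched | $[\zeta+k(1-\chi\delta)\xi/4+(1-k)\psi(\xi)]$ | $k+(1-k)(1-\xi)$ |
| Decoy | $[\zeta+k'\xi/4+(1-k')(1-\chi\delta k)\mathbf 1\{\xi>0\}]$ | $k\xi$ |
| Flat | $0$ | $0$ |

The *relay case* uses $\psi(\xi)=\mathbf 1\{\xi>0\}$ and compares the switched and decoy instances. The *Lipschitz case* uses $\psi(\xi)=\min\{4\xi,1\}$ and compares the switched and flat instances. In the switched and decoy instances, $\xi$ starts each segment at $1$, is positive until an alarm, and is $0$ afterward.

*The instances are benign.* The costs are bounded and Lipschitz with absolute constants, and so are the two plants of the Lipschitz case. Since $\|f\|\le\sqrt2$, every controller is ISS.

Under the planted controller of the switched instance, the next states from $x=(v,z)$ and $x'=(v',z')$ differ by at most
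$$\tfrac14\big(\tfrac32|z-z'|+\|v-v'\|\big)\le\tfrac12\|x-x'\|.$$
Thus the planted controllers form an $S$-schedule. Likewise, controller $N$ is stabilizing throughout the decoy instance, and every controller is stabilizing throughout the flat instance.

*The state reveals nothing.* The component $v_t$ is known to the algorithm. We have $z_t=\omega_te^{\mathrm i\xi_t}$, where $\xi_t$ is determined before $\omega_t$ affects any action. Hence $z_1,z_2,\dots$ are independent and uniform, and are independent of the planted controllers, coins, walks and the algorithm's randomness. We combine them with that randomness and call the result the *seed*.

### C.3 Gaussian models

Fix a segment and a candidate $j\le M$. Compute the following from the actions and coins, as if $j$ were planted. Let $t^j$ be the time of the first alarm or the $K$th switch into $j$, whichever comes first, and $\infty$ if neither occurs. Put $m_0^j=0$, and $m_t^j=0$ for $t\ge t^j$. For $1\le t<t^j$, put $m_t^j=\mathbf 1\{i_t=j\}$ in the relay case. In the Lipschitz case, let $m_t^j$ be the switched instance's value of $m$.

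Consider three models in which a number $O_t$ is generated at every step, with $j$ the planted controller:
$$\mathbb P_0:\ O_t=B_t,\qquad\mathbb P_1:\ O_t=B_t-\Delta m_t^j,\qquad\mathbb P_2:\ O_t=B_t-\Delta\big(m_t^j+\mathbf 1\{t\ge t^j\}\big).$$
The algorithm is shown cost $4$ at switches and $2+O_t-\frac\Delta2\mathbf 1\{i_t=N\}$ otherwise. The *transcript* consists of the seed and all the $O_t$, and it determines the actions.

Model $\mathbb P_0$ reproduces the flat instance, $\mathbb P_1$ reproduces the decoy instance in the relay case, and $\mathbb P_2$ reproduces the switched instance. The only exceptions occur when some $|B_t|>1$, or when a segment has $K$ switches into its planted controller without an alarm. These have probability at most
$$2Te^{-4d}+S(1-q)^K\le T^{-2}.\tag{5}$$

**Lemma C.1.**

*(a) For every set $\mathcal T$ of steps determined by the transcript,*
$$\mathbb E_1\#\{t\in\mathcal T:i_t\text{ is planted}\}\le\frac4M\mathbb E_1|\mathcal T|+T^{-5}.$$

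*(b) In the Lipschitz case, the transcript laws under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $0.03$.*

*(c) The joint laws of the transcript, coins and planted controllers under $\mathbb P_1$ and $\mathbb P_2$ have total variation distance at most $0.01$.*

*Proof.* Consider one segment, conditional on the seed, all coins and the earlier transcript. Put $O_0=0$. Under $\mathbb P_0$, the increments $Z_t=O_t-O_{\rho(t)}$ are independent $\mathcal N(0,\varepsilon^2)$ variables. Under $\mathbb P_1$ with $j$ planted, they have conditional means
$$\mu_t^j=-\Delta(m_t^j-m^j_{\rho(t)}),$$
which are determined before $Z_t$ is drawn.

The sequence $m^j$ lies in $[0,1]$. It can increase only at the first step and at switches into $j$ before $t^j$, so its total variation is at most $2K$. On every path, therefore,
$$\sum_t(\mu_t^j)^2/\varepsilon^2\le2Kd\Delta^2/\varepsilon^2=16\cdot10^{-5}/d=:V.$$
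Define the likelihood ratio martingale
$$\mathcal L_t^j=\exp\sum_{s\le t}\frac{\mu_s^jZ_s-(\mu_s^j)^2/2}{\varepsilon^2},$$
and let $\mathcal L^j$ be its final value. The Gaussian exponential martingale gives
$$\mathbb E_0(\mathcal L^j)^2\le e^V,\qquad\mathbb P_0\big(\mathcal L^j\notin[1/2,2]\big)\le2e^{-1/(8V)}.$$

(a) The segment's density under $\mathbb P_1$ is $\bar{\mathcal L}=M^{-1}\sum_j\mathcal L^j$. By a union bound and Cauchy–Schwarz, all $\mathcal L^j$ lie in $[1/2,2]$ except with $\mathbb P_1$-probability at most $(2Me^{V-1/(8V)})^{1/2}\le T^{-6}$.

The likelihood of the full transcript is a product over segments. Given the full transcript and the coins, the posterior of this segment's planted controller is thus proportional to $\mathcal L^j$. Outside the event just bounded, each posterior probability is at most $4/M$. Summing over steps proves (a).

(b) We first bound how many candidates affect one step. If $m_t^j\ne0$, then either $j=i_t$ or the recursion for $j$ has $\xi_t<1$. Before an alarm, $-\log_4\xi$ rises by one when $j$ is played. Otherwise it falls by one, stopping at zero. So $\xi_t<1$ means that $j$ holds a strict majority of the actions in some interval ending at $t-1$.

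Choose one such interval for each of these candidates, and order them by length. Each candidate's count in its own interval exceeds the sum of the preceding candidates' counts in theirs. The cumulative count therefore at least doubles each time, so there are at most $d$ such candidates. Consequently, $\mu_t^j\ne0$ for at most $2d+2\le4d$ values of $j$.

The increment $\mathcal L_t^j-\mathcal L_{t-1}^j$ vanishes when $\mu_t^j=0$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\mathbb E_0(\bar{\mathcal L}-1)^2\le\frac{4d}{M^2}\sum_j\sum_t\mathbb E_0(\mathcal L_t^j-\mathcal L_{t-1}^j)^2\le\frac{4d(e^V-1)}M.$$
This bounds the segment's conditional Kullback–Leibler divergence. By the chain rule and $S\le N$, the total divergence is at most $8dVS/M<0.0014$. Pinsker's inequality proves (b).

(c) Condition also on the planted controllers. The conditional means of $Z_t$ under $\mathbb P_1$ and $\mathbb P_2$ differ by $\Delta$ when $\rho(t)<t^j\le t$, and agree otherwise. This affects at most $d$ steps per segment. Since $K\ge R/(SN)\ge S$, the total divergence is at most
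$$\frac{Sd\Delta^2}{2\varepsilon^2}=\frac{4\cdot10^{-5}S}{Kd}\le4\cdot10^{-5}.$$
Pinsker's inequality proves (c). ∎

### C.4 Proof of Theorem 4.5

*Step 1: The algorithm switches rarely.* Let $Q$ be the number of switches. We claim that
$$\mathbb P_1(Q>100R)\le0.05.\tag{6}$$

In the relay case, let $\mathcal T$ be the set of non-switch steps with $i_t\ne N$. In the decoy instance, the algorithm's excess cost over controller $N$ is at least
$$Q+\Delta\sum_{t\in\mathcal T}\Big(\frac12-\mathbf 1\{i_t\text{ is planted}\}\Big).$$
This expression has absolute value at most $T$, and its expectation is at most $R$ by hypothesis. By (5), Lemma C.1(a) and $4/M\le1/2$, we obtain $\mathbb E_1Q\le R+1\le2R$. Markov's inequality gives (6).

In the Lipschitz case, the excess cost over controller $N$ in the flat instance is at least $Q$. Hence $\mathbb E_0Q\le2R$ and $\mathbb P_0(Q>100R)\le0.02$. Lemma C.1(b) gives (6).

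*Step 2: Few steps benefit from the planted advantage.* Call a step *favorable* if the planted controller is played, or if the switched instance's recursion gives $\xi_t<1$. The fraction $\Phi$ of favorable steps is a function of the actions, coins and planted controllers.

In a segment without an alarm, each non-planted step with $\xi_t<1$ lowers $-\log_4\xi$ by at least one. Thus there are at most twice as many favorable steps as planted steps. By Lemma C.1(a), these segments contribute at most $8/M+2T^{-6}<0.128$ to $\mathbb E_1\Phi$.

Each coin is independent of the planted controllers and of the actions up to and including its own step. By Lemma C.1(a), the expected number of alarms among the first $\lfloor100R\rfloor$ switches is therefore at most
$$q(400R/M+1)\le0.0205\,S.$$
Each segment has at most $2T/S$ steps. Together with (6), this gives
$$\mathbb E_1\Phi\le0.128+0.041+0.05<0.22.$$
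Lemma C.1(c) and (5) now show that $\mathbb E\Phi\le1/4$ in the switched instance.

*Step 3: The regret is large.* In the switched instance, the planted schedule pays $2+\tilde B_t-\Delta$ at every step. The algorithm's excess cost is at least $-\Delta/2$ at favorable steps and at least $\Delta/2$ at all others. Its expected regret is therefore at least
$$\frac{\Delta T}2(1-2\,\mathbb E\Phi)\ge\frac{\Delta T}4\ge\frac{cT}{\log^{5/2}T}\sqrt{\frac{SN}R}.$$
All disturbances and costs were drawn in advance, independently of the algorithm. Some deterministic realization thus attains this bound. Combining it with Appendix C.1 proves the theorem. ∎
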